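\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\apx}{\textsc{Approx Equilibrium}}
\newcommand{\iter}{\textsc{Iter}}
\newcommand{\uline}{\textsc{Unique Line}}
\newcommand{\size}{\mathtt{size}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\st}{\mathbf{s}}
\renewcommand{\arraystretch}{1.3}

\title{Approximate Equilibria in Monotone Congestion Games of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every congestion game has a pure Nash equilibrium, but finding one, even approximately, can be hard. We study how this hardness depends on the size of the game, that is, the largest number of resources in a strategy, when latencies are monotone. For non-decreasing latencies, computing an $\alpha$-approximate pure Nash equilibrium is PLS-complete for every $\alpha\ge1$ already at size two, and at size three in symmetric games. At smaller sizes, exact equilibria are known to be computable in polynomial time. Non-increasing latencies behave differently. A $k$-approximate equilibrium of a game of size $k$ can be computed in polynomial time. For every fixed $k\ge8$, achieving a fixed factor below $\lfloor k/2\rfloor-2$ is hard for the class UEOPL under quasi-polynomial time reductions.
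\end{abstract}

\section{Introduction}

In a congestion game, each player picks a set of resources and pays, for each of them, a latency determined by the number of its users. Non-decreasing latencies describe traffic and load balancing, and non-increasing ones describe cost sharing \cite{ADKTWR08}. Rosenthal \cite{R73} showed that the pure Nash equilibria of such a game are the local minima of a potential function. Hence they exist, and searching for one is a problem in PLS \cite{JPY88}.

This problem is PLS-complete \cite{FPT04}. Skopalik and V\"ocking \cite{SV08} proved that it remains so if one only asks for an $\alpha$-approximate equilibrium, in which no player can divide her cost by more than $\alpha$, however large $\alpha$ is. Their reduction uses strategies with many resources. When every strategy is a single resource, an exact equilibrium can be found in polynomial time \cite{IMNSS05}.

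Bil\`o, Fanelli, Gourv\`es, Tsoufis and Vinci \cite{BFGTV24} explored the range between these extremes. They classified the complexity of finding a \emph{global} minimum of the potential by three parameters: the direction of monotonicity, the symmetry of the strategy sets, and the \emph{size} of the game, which is the largest number of resources in a strategy. They left \emph{local} minima open. In particular, they asked about non-decreasing games of size two, symmetric non-decreasing games of size three, and non-increasing games of size two.

We ask a broader question: how close to an equilibrium can an efficient algorithm get in a game of a given size? The answer depends sharply on the direction of monotonicity.

\paragraph*{Our contribution.}
For non-decreasing latencies we obtain the complete classification in Table \ref{tab:inc}. Two resources per strategy make the problem PLS-complete for every approximation factor. This holds even if each player has two strategies and each resource is available to at most three players. Three resources per strategy suffice in symmetric games. The case $\alpha=1$ answers the first two questions above, and the general case brings the theorem of Skopalik and V\"ocking down to the smallest sizes not covered by exact algorithms.

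\begin{table}[ht]
\centering
\begin{tabular}{|l||l l l|}
\hline
 & $\size=1$ & $\size=2$ & $\size\ge3$\\
\hline\hline
symmetric & polynomial (\cite{IMNSS05}) & polynomial (\cite{BFGTV24}) & PLS-complete (Corollary \ref{cor:sym})\\
\hline
general & polynomial (\cite{IMNSS05}) & PLS-complete (Theorem \ref{thm:inc}) & PLS-complete (Corollary \ref{cor:sym})\\
\hline
\end{tabular}
\caption{\label{tab:inc} Non-decreasing latencies. The algorithms find exact equilibria. The hardness results hold for every approximation factor.}
\end{table}

For non-increasing latencies, bounded size does guarantee a bounded factor. We give a polynomial time algorithm that finds a $k$-approximate equilibrium in any game of size $k$, with no further assumption on the latencies. We know of no earlier guarantee of this generality.

Our most involved result shows that this factor is optimal up to $2+o(1)$, under a complexity assumption (Table \ref{tab:dec}). For fixed $k\ge8$, a polynomial time algorithm with a fixed factor below $\lfloor k/2\rfloor-2$ would solve every problem of UEOPL in quasi-polynomial time. The class UEOPL (unique end of potential line) \cite{FGMS20} is a subclass of PLS that contains, among others, the P-matrix linear complementarity problem and the search for the sink of a unique sink orientation. Both the class and the type of reduction make this a weaker kind of hardness than that of Table \ref{tab:inc}.

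\begin{table}[ht]
\centering
\begin{tabular}{|l||l|}
\hline
 & $\size\le k$\\
\hline\hline
$\alpha\ge k$ & polynomial (Theorem \ref{thm:alg})\\
\hline
$\alpha<\lfloor k/2\rfloor-2$, with $k\ge8$ & UEOPL-hard under quasi-polynomial reductions (Theorem \ref{thm:dec})\\
\hline
\end{tabular}
\caption{\label{tab:dec} Non-increasing latencies: computing an $\alpha$-approximate equilibrium, for fixed $k$ and $\alpha\ge1$.}
\end{table}

In both lower bounds, players with tiny costs compute an improved solution, and players with exponentially larger costs must adopt it. With non-decreasing latencies, very expensive conflicts can keep invalid solutions out. With non-increasing latencies, players never harm each other by sharing a resource, so we use a different mechanism. The solution is encoded as an algebraic proof and copied through a tower of floors with geometrically growing costs. A low-degree test shows that the copies do not deteriorate, however high the tower is, unless a second valid proof appears.

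\paragraph*{Further related work.}
Local \textsc{Max-Cut} is PLS-complete on graphs of degree five \cite{ET11}, which gives hardness of exact equilibria at size five. Scheder and Tantow \cite{ST25} derived the inapproximability of equilibria from local search for 4-CNF formulas with lexicographic weights. Their work and \cite{SV08} are the closest to Theorem \ref{thm:inc}. We use the same translation from formulas to games as \cite{ST25}, and our task is to make every literal occur at most twice. Steering indifferent variables by light weights goes back to Sch\"affer and Yannakakis \cite{SY91}, and our registers are in the spirit of constraint logic \cite{HD05}. On the positive side, approximate equilibria can be computed for polynomial latencies of constant degree \cite{CFGS11} and for symmetric games with bounded jumps \cite{CS11}.

With non-increasing latencies, exact equilibria are easy to find in symmetric games \cite{BFGTV24} and PLS-complete in general \cite{S10}. Approximation results are known for polynomially decreasing latencies \cite{BFMM21} and for fair cost sharing under random perturbations \cite{G23}. Our algorithm resembles the dual greedy algorithm of Harks \emph{et al.}\ \cite{HHKS13} for bottleneck games.

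The algebraic ingredients of Theorem \ref{thm:dec} are standard in the theory of probabilistic proof systems \cite{ALMSS98,AS03,BFL91,Sh92}. Keeping one checkpoint per bit of a counter is familiar from reductions between line problems \cite{BPR15,FGMS20}. The idea of a solution that spreads from a seeded boundary comes from spatially coupled codes \cite{KRU11}.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Mathematical definitions.}
We write $[k]=\{1,\dots,k\}$. A quantity is \emph{quasi-polynomial} in $x$ if it is at most $2^{(\log x)^{O(1)}}$. We identify binary strings with the integers they represent, most significant bit first. The field with a prime number $q$ of elements is denoted by $\F$, and degree means total degree. By the Schwartz--Zippel lemma, two distinct polynomials of degree at most $d$ agree on at most a $d/q'$ fraction of a product of subsets of $\F$ that have at least $q'$ elements each. We need two more results on polynomials. The first is a weak form of the low-degree test of Arora and Sudan.

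\begin{fact}[\cite{AS03}]\label{fact:ldt}
For every $\beta>0$ there are $\beta'>0$ and $C$ such that the following holds whenever $q\ge C(\mu d)^C$. Suppose that $G:\F^\mu\to\F$ satisfies
\[
\mathbb{E}_{u,u'\in\F^\mu}\Big[\max_{f}\ \Pr_{a\in\F}\big[G(u+au')=f(a)\big]\Big]\ge\beta,
\]
where $f$ ranges over univariate polynomials of degree at most $d$. Then $G$ agrees with some polynomial of degree at most $d$ on at least a $\beta'$ fraction of $\F^\mu$.
\end{fact}

\begin{fact}[\cite{PW04}]\label{fact:list}
Given $G:\F^\mu\to\F$, one can list in time $q^{O(\mu)}$ all polynomials of degree at most $d$ that agree with $G$ on at least a $2\sqrt{d/q}$ fraction of $\F^\mu$.
\end{fact}

\medskip
\noindent{\bf The model.}
A congestion game $\G$ has a set $N$ of $n$ players and a finite set $R$ of resources. Player $i$ has a non-empty set of strategies $S_i\subseteq2^R$. Resource $r$ has a latency function $\ell_r$ with non-negative rational values and $\ell_r(1)>0$. The strategies and the values $\ell_r(1),\dots,\ell_r(n)$ are listed in the input, and monotonicity refers to these values. The game is \emph{symmetric} if all the $S_i$ coincide, and $\size(\G)$ is the largest cardinality of a strategy.

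A \emph{state} $\st$ assigns a strategy $\st_i\in S_i$ to every player. The \emph{congestion} $n_r(\st)$ is the number of players using $r$, and player $i$ pays $c_i(\st)=\sum_{r\in\st_i}\ell_r(n_r(\st))$.

\bigskip
\noindent{\bf Approximate equilibria.}
Let $[\st_{-i},s]$ be the state obtained when player $i$ switches to $s$. For $\alpha\ge1$, a state $\st$ is an \emph{$\alpha$-approximate pure Nash equilibrium}, or \emph{$\alpha$-equilibrium}, if
\[
c_i(\st)\le\alpha\, c_i([\st_{-i},s])\qquad\text{for all $i\in N$ and $s\in S_i$.}
\]
The $1$-equilibria are the local minima of Rosenthal's potential $\sum_{r}\sum_{j=1}^{n_r(\st)}\ell_r(j)$.

\bigskip
\noindent{\bf Problem statement.}
The problem \apx\ with factor $\alpha$ asks for an $\alpha$-equilibrium of a given game. It belongs to PLS because every local minimum of the potential is a solution. We reduce from the following two problems.

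In \iter, we are given a circuit $S:\{0,1\}^\nu\to\{0,1\}^\nu$. A string $x$ is \emph{active} if $S(x)>x$, and $0^\nu$ is active. The goal is to find an active $x$ such that $S(x)$ is not active. This problem is PLS-complete \cite{M01}.

In \uline, we are given circuits $S:\{0,1\}^\nu\to\{0,1\}^\nu$ and $V:\{0,1\}^\nu\to\{0,\dots,2^J-1\}$. Here $x$ is \emph{active} if $S(x)\ne x$, the string $0^\nu$ is active, and $V(0^\nu)=0$. The goal is to find one of the following:
\begin{itemize}
\item an \emph{end}, that is, an active $x$ such that $S(x)$ is not active or $V(S(x))\ne V(x)+1$;
\item two distinct active strings with the same value of $V$.
\end{itemize}
This problem is called \textsc{UniqueForwardEOPL+1} in \cite{FGMS20}, and the reductions given there show that it is UEOPL-complete.

\section{Complexity of \apx\ with non-decreasing latencies}\label{sec:inc}

\begin{theorem}\label{thm:inc}
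For every $\alpha\ge1$, \apx\ with factor $\alpha$ is PLS-complete for games of size two with non-decreasing latencies. This holds even if every player has two strategies and every resource is available to at most three players. The reduction runs in time polynomial in the input length and in $\log\alpha$.
\end{theorem}

\subsection{Ordered formulas, gates and cells}

An \emph{ordered formula} is a list of clauses, each on at most three distinct variables, in which every literal occurs once or twice. Some clauses are marked as \emph{tolled}.

Let $M>2\alpha$ be an integer. The formula defines a game whose players are the variables and whose resources are the clauses. A variable has one strategy per truth value, consisting of the clauses in which that value makes its literal false. If $C$ is the $j$-th clause from the end of the list, then
\[
\ell_C(h)=\begin{cases}M^{j+1}&\text{if }h\ge|C|,\\ M&\text{if $h<|C|$ and $C$ is tolled},\\ 1&\text{otherwise.}\end{cases}
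\]
States are truth assignments, and $C$ has congestion $|C|$ exactly when it is false. The game meets all the restrictions of Theorem \ref{thm:inc}.

\begin{lemma}\label{lem:rules}
Every $\alpha$-equilibrium has the following properties.
\begin{itemize}
\item[(R1)] If a variable occurs in a false clause $C$, then flipping it falsifies a clause earlier than $C$.
\item[(R2)] If the current strategy of a variable contains a tolled clause and its other strategy does not, then flipping it falsifies some clause.
\end{itemize}
\end{lemma}
\begin{proof}
If (R1) fails for the $j$-th clause from the end, the flip lowers the cost of the variable from at least $M^{j+1}$ to at most $2M^j$. If (R2) fails, the flip lowers it from at least $M$ to at most $2$. Both are impossible since $M>2\alpha$.
\end{proof}

\noindent{\bf Gates.}
A \emph{gate} with input literals $\lambda_1,\lambda_2$ is a variable $z$ with the clauses
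\[
(\neg\lambda_1\vee\neg\lambda_2\vee z)\qquad\text{and}\qquad(\neg z).
\]
They appear in this order, before all other clauses that contain $z$ or $\neg z$. Gates with fewer inputs are defined in the same way. In an $\alpha$-equilibrium, $z=\lambda_1\wedge\lambda_2$. Indeed, if $z=0$ and both inputs are true, (R1) fails for the first clause. If $z=1$ and some input is false, it fails for the second.

Each of $z$ and $\neg z$ can occur in one more clause. Using these occurrences for two one-input gates $z'=z$ and $z''=\neg z$ leaves two available literals equivalent to $z$ and two equivalent to $\neg z$. Iterating gives any fan-out. Thus gates can evaluate any Boolean circuit and supply each output, in either polarity, as often as needed. Whenever a computed value appears in a clause below, it stands for a fresh literal of this kind.

\medskip
\noindent{\bf Cells.}
A \emph{cell} $c$ consists of two variables $a_c,f_c$ and the following clauses:
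\begin{itemize}
\item one or two \emph{requirements}, which are clauses containing $\neg a_c$;
\item the \emph{link} $(\neg f_c\vee a_c)$;
\item the \emph{steering clauses} $(a_c\vee\neg\tau_c)$ and $(\neg f_c\vee\tau_c)$, where the \emph{target} $\tau_c$ is a value computed by gates.
\end{itemize}
The positive literal $f_c$ occurs in one or two further clauses, called the \emph{uses} of $c$. The tolled clauses are exactly the requirements and the uses. Links and steering clauses will never be of these two kinds.

\begin{lemma}\label{lem:steer}
In an $\alpha$-equilibrium, the following hold for every cell $c$.
\begin{itemize}
\item[(i)] If $\tau_c=1$ and every requirement of $c$ has a true literal other than $\neg a_c$, then $a_c=f_c=1$.
\item[(ii)] If $\tau_c=0$ and every use of $c$ has a true literal other than $f_c$, then $a_c=f_c=0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) If $a_c=0$, its steering clause is false and flipping $a_c$ falsifies nothing, against (R1). So $a_c=1$. If now $f_c=0$, flipping $f_c$ falsifies nothing. The flip exchanges the uses, which are tolled, for the link and a steering clause, which are not. This contradicts (R2).

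(ii) If $f_c=1$, its steering clause is false and flipping $f_c$ falsifies nothing, against (R1). So $f_c=0$. If now $a_c=1$, flipping $a_c$ falsifies nothing and exchanges the requirements for the link and a steering clause, against (R2).
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem \ref{thm:inc}]
Take an instance $S$ of \iter. We build $\nu$ \emph{registers} made of cells, with \emph{flags} $b_1,\dots,b_\nu$, and a \emph{controller} made of gates. Flag $b_i$ will certify that register $i$ holds an active string that begins with $b_1\cdots b_{i-1}1$.

\medskip
\noindent\emph{Registers.}
Register $i$ is a monotone circuit whose nodes are cells, with fan-in and fan-out at most two. Its inputs are the \emph{roots} $(j,\beta)$, for $j\in[\nu]$ and $\beta\in\{0,1\}$. Root $(j,\beta)$ represents the statement that the $j$-th bit of the stored string is $\beta$. The requirements are as follows.
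\begin{itemize}
\item For $j<i$, root $(j,\beta)$ has the requirement $(\neg a_{(j,\beta)}\vee[b_j=\beta])$.
\item For $j\ge i$, the roots $(j,0)$ and $(j,1)$ share the requirement $(\neg a_{(j,0)}\vee\neg a_{(j,1)})$.
\item A cell $c$ that copies $c'$ has the requirement $(\neg a_c\vee f_{c'})$.
\item The conjunction $c$ of $c'$ and $c''$ has the requirements $(\neg a_c\vee f_{c'})$ and $(\neg a_c\vee f_{c''})$.
\item The disjunction $c$ of $c'$ and $c''$ has the requirement $(\neg a_c\vee f_{c'}\vee f_{c''})$.
\end{itemize}
Each root feeds a copy cell, which feeds two more copy cells, called the \emph{first} and \emph{second sensor} of the root. These four cells are the \emph{front cells} of the root.

The other cells are \emph{back cells}. They form a circuit, fed by the roots, in which every cell leads to a single output cell. The output is the conjunction of $\bigwedge_j\big((j,0)\vee(j,1)\big)$ with a circuit testing that the string is active and that its $i$-th bit is $1$. By De Morgan's laws, this test has a monotone circuit of polynomial size over the roots. The only use of the output cell $c$ is in a one-input gate $z_i=\neg f_c$, and we put $b_i=\neg z_i$.

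\medskip
\noindent\emph{Controller.}
For each first sensor $c$ of register $i$, there is a gate $\neg f_c\wedge b_i$. From these gates and the flags, the controller computes a string $x$. If all flags are $0$, then $x=0^\nu$. Otherwise, $x_j$ is the value of $f_c$ at the first sensor $c$ of root $(j,1)$ in the last register whose flag is $1$. The controller then computes $y=S(x)$.

For the second sensor $c$ of each root $(j,\beta)$, there is a gate $\neg f_c\wedge[y_j=\beta]$. A register is \emph{ready} if all these gates of the register are $0$. Finally, the controller computes the targets in each register $i$.
\begin{itemize}
\item If $b_i=1$, all targets are $1$.
\item If $b_i=0$, the front cells of root $(j,\beta)$ have target $[y_j=\beta]$. The back cells have target $1$ exactly when the register is ready.
\end{itemize}

\noindent\emph{Order of the clauses.}
For $i=1,\dots,\nu$, we go through the cells of register $i$ in topological order and list the requirements and then the link of each cell. A shared requirement is listed once, before both links. After register $i$ come the gate $z_i$ and the gates that copy it. After all registers come the gates of the controller, in topological order, and then all steering clauses. The result is an ordered formula of polynomial size.

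\medskip
Fix an $\alpha$-equilibrium. All gates are correct, and we show that $x$ solves \iter. Write $b=b_1\cdots b_\nu$.

\begin{claim}\label{cl:req}
All requirements and links are true.
\end{claim}
\begin{proof}
If a requirement of $c$ is false, flipping $a_c$ to $0$ can only falsify its link and its steering clause. If the link of $c$ is false, flipping $f_c$ to $0$ can only falsify uses of $c$. In each case these clauses come after the false one, against (R1).
\end{proof}

\begin{claim}\label{cl:x}
The string $x$ is active and $x\ge b$.
\end{claim}
\begin{proof}
This is clear if $b=0^\nu$. Otherwise, let $i$ be the last index with $b_i=1$. The output cell of register $i$ has $f=1$. By Claim \ref{cl:req}, the monotone circuit accepts the set of roots with $f=1$. By the same claim, this set has at most one root for each $j$, and agrees with $b_j$ for $j<i$. So it spells an active string that begins with $b_1\cdots b_{i-1}1$, and this string is at least $b$. All targets in register $i$ are $1$. By Lemma \ref{lem:steer}(i) and Claim \ref{cl:req}, each sensor has the same value of $f$ as its root. Hence the string is $x$.
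\end{proof}

Suppose that $y=S(x)$ is active. We have $y>x\ge b$. So, at the first position $i$ where $y$ and $b$ differ, $y_i=1$ and $b_i=0$. Call a root $(j,\beta)$ of register $i$ \emph{right} if $y_j=\beta$, and \emph{wrong} otherwise.

\begin{claim}\label{cl:ready}
Register $i$ is ready.
\end{claim}
\begin{proof}
Suppose not. Then the cells with target $0$ are the back cells and the front cells of wrong roots. This set is closed under taking successors. We show, in reverse topological order, that each cell $c$ in it has $a_c=f_c=0$. By Lemma \ref{lem:steer}(ii), it suffices to find a true literal other than $f_c$ in each use of $c$. In a requirement of a successor $c'$, it is $\neg a_{c'}$, by induction. In the use of the output cell it is $z_i$, and in the use of a first sensor it is $\neg b_i$; both are true since $b_i=0$. In the use of a second sensor it is $\neg[y_j=\beta]$, since the root is wrong.

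Thus all wrong roots have $a=0$. Moreover $y_j=b_j$ for $j<i$. Lemma \ref{lem:steer}(i) therefore applies to every right root, and then to its other front cells. So the second sensors of all right roots have $f=1$, and the register is ready, a contradiction.
\end{proof}

By Claims \ref{cl:req} and \ref{cl:ready}, every right root has $f=1$ and every back cell has target $1$. By Lemma \ref{lem:steer}(i) and induction, every back cell that evaluates to true on the right roots has $f=1$. Since $y$ is active and $y_i=1$, the output cell is among them. Then $b_i=1$, a contradiction. So $S(x)$ is not active, and $x$ is a solution.
\end{proof}

One more resource per strategy makes the game symmetric, by the device of \cite{FPT04}.

\begin{corollary}\label{cor:sym}
For every $\alpha\ge1$, \apx\ with factor $\alpha$ is PLS-complete for symmetric games of size three with non-decreasing latencies.
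\end{corollary}
\begin{proof}
Take the game of Theorem \ref{thm:inc} for the factor $2\alpha$. Its latencies lie between $1$ and some number $W$. Add to both strategies of player $i$ a new resource $r_i$, whose latency is $1$ with one user and exceeds $\alpha(2W+1)$ with more users. Then make all strategies available to all players.

If two players use the same $r_i$, then some $r_j$ is unused, and either player can move to a strategy of cost at most $2W+1$. So in an $\alpha$-equilibrium each $r_i$ has exactly one user, and we obtain a state of the original game. If a player pays $c$ there and would pay $c'$ after a deviation, then $c+1\le\alpha(c'+1)\le2\alpha c'$. The state is therefore a $2\alpha$-equilibrium.
\end{proof}

\section{Approximating equilibria with non-increasing latencies}\label{sec:alg}

When latencies are non-increasing, the size alone bounds the attainable factor.

\begin{theorem}\label{thm:alg}
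For every game $\G$ with non-increasing latencies and $\size(\G)\le k$, where $k\ge1$, a $k$-equilibrium can be computed in polynomial time. The running time does not depend on $k$.
\end{theorem}
\begin{proof}
Each player $i$ keeps a non-empty set $A_i$ of surviving strategies, initially $S_i$. She is \emph{committed} to a resource $r$ if every member of $A_i$ contains $r$. Let $m_r$ be the current number of players committed to $r$, and put $\ell_r(n+1)=0$. The algorithm repeats the following step until all resources are processed.
\begin{quote}
Choose an unprocessed resource $r$ that maximizes $\ell_r(m_r+1)$. For each player $i$ not committed to $r$, delete from $A_i$ all strategies that contain $r$. Mark $r$ as processed.
\end{quote}
No $A_i$ becomes empty, and a committed player stays committed. Once $r$ is processed, it belongs to all or to none of the members of each $A_i$. So each $A_i$ ends with a single strategy $\st_i$, and $n_r(\st)$ is the value that $m_r$ had when $r$ was processed.

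Consider a player $i$ and a strategy $s\in S_i$ other than $\st_i$. It was deleted in the step of some resource $r'\in s\setminus\st_i$. Let $\theta$ be the value of $\ell_{r'}(m_{r'}+1)$ in that step. If $i$ deviates to $s$, she pays exactly $\theta$ for $r'$.

Now let $r\in\st_i\setminus s$. Just before that step, both $\st_i$ and $s$ were in $A_i$. So $r$ was unprocessed and $i$ was not committed to it. With $m_r$ taken at that time, we get $n_r(\st)\ge m_r+1$, and hence
\[
\ell_r(n_r(\st))\le\ell_r(m_r+1)\le\theta
\]
by monotonicity and the choice of $r'$. The deviation does not change the total latency $K$ of the resources in $\st_i\cap s$. Therefore $c_i(\st)\le K+k\theta\le k(K+\theta)\le k\,c_i([\st_{-i},s])$.
\end{proof}

\begin{remark}
The algorithm only needs to find a strategy of a given player that avoids a given set of resources, or to learn that none exists. So it also runs in polynomial time in network games, with $k$ the largest number of edges in a player's simple path. In facility location games, where a player pays a private connection cost and a share of one facility, it finds a $2$-equilibrium without any metric assumption.
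\end{remark}

\section{Hardness of \apx\ with non-increasing latencies}\label{sec:dec}

This section gives a lower bound that is also linear in the size.

\begin{theorem}\label{thm:dec}
Fix an integer $k\ge8$ and a number $\alpha$ with $1\le\alpha<\lfloor k/2\rfloor-2$. Then \uline\ reduces in quasi-polynomial time to \apx\ with factor $\alpha$ for games of size at most $k$ with non-increasing latencies.
\end{theorem}

Put $\kappa=\lfloor k/2\rfloor-1$ and fix a rational $g>1$ with $\alpha g<\kappa-1$. We also use the constants
\begin{equation}\label{eq:const}
L=\kappa(4\kappa+2),\qquad \eta=\frac{1}{20\kappa^2L},\qquad \delta=\frac{\eta^2}{400\kappa^2}.
\end{equation}
Fix an instance $I=(S,V)$ of \uline. A \emph{witness} for $v\in\{0,\dots,2^J-1\}$ is an active string $y$ with $V(y)=v$.

\subsection{Algebraic proofs: a quick overview}

We encode witnesses by polynomials in the usual way, taking care that each witness has exactly one valid encoding. The two lemmas of this subsection are proved in the Appendix.

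\begin{lemma}\label{lem:pcp}
There are $\mu=O(\log|I|)$ and $d,e=O(\mu)$ such that the following holds for every prime $q=\mu^{O(1)}$ exceeding a suitable constant multiple of $\mu$. There is a test that, given $v$ and $u\in\F^\mu$, queries a function $Q:\F^\mu\to\F$ at $e$ points depending only on $u$, and accepts or rejects in time polynomial in $|I|$. Call a polynomial of degree at most $d$ a \emph{proof} for $v$ if it is accepted for every $u$. Then:
\begin{itemize}
\item[(i)] There is a bijection $y\mapsto Q_y$ between witnesses and proofs for $v$, computable in quasi-polynomial time. The bits of $y$ are the values of $Q_y$ at $\nu$ fixed points.
\item[(ii)] A polynomial of degree at most $d$ that is not a proof is accepted for an $O(\mu/q)$ fraction of the points $u$.
\end{itemize}
\end{lemma}

We take a prime $q$ between $C\mu^C$ and $2C\mu^C$, for a large constant $C=C(k)$. Then Fact \ref{fact:ldt} applies for the constant $\beta$ that we need, and the quantities of order $\mu^2/q$ below are smaller than any constant we compare them with.

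A \emph{view} is a triple $\omega=(u_0,u_1,u_2)\in(\F^\mu)^3$. Let $\gamma:\F\to\F^\mu$ be the curve of degree less than $e$ whose values at $1,\dots,e$ are the points queried by the test on $u_0$. Define
\[
\varphi_\omega(a_0,a_1,a_2)=\gamma(a_0)+a_1u_1+a_2u_2,\qquad P=\{(a_0,a_1,a_2)\in\F^3:a_2\ne0\}.
\]
A \emph{label} is a polynomial $f(a_0,a_1,a_2)$ of degree at most $de$ whose degree in $a_1$ is at most $d$. If $Q$ has degree at most $d$, then $Q\circ\varphi_\omega$ is a label. A label $f$ is \emph{allowed} for $(v,\omega)$ if the test on $(v,u_0)$ accepts the answers $f(1,0,0),\dots,f(e,0,0)$. In particular, $Q\circ\varphi_\omega$ is allowed whenever $Q$ is a proof for $v$. There are quasi-polynomially many points, views and labels. Two distinct labels agree on at most a $de/(q-1)$ fraction of $P$.

For a uniformly random view and any fixed $p\in P$, the point $\varphi_\omega(p)$ is uniform. The points $\varphi_\omega(p)$ and $\varphi_\omega(p')$ are independent unless $p$ and $p'$ have the same ratio $a_1/a_2$, which has probability $1/q$ for independent uniform $p,p'\in P$. So every set $X\subseteq\F^\mu$ of density $\xi$ satisfies
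\begin{equation}\label{eq:pair}
\Pr_{\omega,p,p'}\big[\varphi_\omega(p)\in X\text{ and }\varphi_\omega(p')\in X\big]\le\xi^2+\xi/q .
\end{equation}

A \emph{table} is a set $\Lambda\subseteq\F^\mu\times\F$ with at most $L$ elements $(u,c)$ for each $u$. A polynomial $Q$ is \emph{$\zeta$-popular} in $\Lambda$ if $(u,Q(u))\in\Lambda$ for at least a $\zeta$ fraction of the points $u$. Given a table $\Lambda$ and a proof $Q$ for $v$, call a view $\omega$ \emph{bad} if some label $f\ne Q\circ\varphi_\omega$ is allowed for $(v,\omega)$ and satisfies
\[
\Pr_{p\in P}\big[(\varphi_\omega(p),f(p))\in\Lambda\big]>\eta .
\]

\begin{lemma}\label{lem:sound}
There is $\zeta>0$, depending only on $k$, with the following property. If no proof for $v$ other than $Q$ is $\zeta$-popular in $\Lambda$, then at most a $\delta$ fraction of the views are bad.
\end{lemma}

\subsection{Wires and towers}

\noindent{\bf Wires and gates.}
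A \emph{wire} of weight $w$ is a pair of resources, named $0$ and $1$. Each has latency $w$ with one user and latency $0$ with more. One player, the \emph{source} of the wire, uses exactly one of the two resources in each of her strategies, and her choice is the \emph{value} of the wire. At most one other player has access to the wire. That player pays $0$ on the resource named by the value, and $w$ on the other one.

In this section, a \emph{gate} is a player with at most two input wires, who is the source of one or two output wires. For each tuple of input values she has one strategy, made of the corresponding input resources and of the output resources prescribed by her Boolean function. We require every input wire to be more than $2\alpha$ times as heavy as every output wire. The strategy matching the actual input values costs at most the sum of the output weights, and any other strategy pays for an input. So gates are correct in every $\alpha$-equilibrium, and they can evaluate any circuit. Weights decrease along such a circuit. Towers carry information in the opposite direction.

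\medskip
\noindent{\bf Towers.}
A \emph{point site} is a pair $(j,u)$ with $j\in[\kappa]$ and $u\in\F^\mu$, and its \emph{values} are the elements of $\F$. A \emph{view site} is a pair $(j,\omega)$ with $\kappa<j\le2\kappa$, and its values are the labels. The index $j$ is the \emph{track} of the site.

A tuple $(\omega,p_1,\dots,p_\kappa)$, with all $p_j\in P$, \emph{touches} one site on each track: the site $(j,\varphi_\omega(p_j))$ for $j\le\kappa$, and the site $(j,\omega)$ for $j>\kappa$. A label $f$ assigns the value $f(p_j)$ to the former and the value $f$ to the latter. We write $T$ for the number of tuples that touch the site under discussion. It equals $|P|^\kappa$ for view sites and $q^{2\mu}|P|^\kappa$ for point sites.

A \emph{tower} of height $h\ge1$ has floors $0,\dots,h$. Floor $t$ has one resource for each site and each value of that site. Its latency is $g^t$ when its congestion is less than $T/2$, and $0$ otherwise. In the second case the resource is \emph{open}.

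Each floor $t\ge1$ has one player, called a \emph{climber}, for each tuple $(\omega,p_1,\dots,p_\kappa)$ and each track $o\in[2\kappa]$. She has one strategy for each label $f$, consisting of:
\begin{itemize}
\item $2\kappa$ \emph{inputs}: the resources of floor $t-1$ at the touched sites, with the values assigned by $f$;
\item one \emph{output}: the resource of floor $t$ at the touched site of track $o$, with the value assigned by $f$;
\item resource $1$ of a \emph{control wire} reserved for this climber and this label, of weight more than $\alpha g^h$.
\end{itemize}
So a strategy has $2\kappa+2\le k$ resources. A climber is a \emph{reader} of her input sites and a \emph{writer} of her output site. A site has $T$ writers on each floor $t\ge1$, and $2\kappa T$ readers on each floor $t<h$. Players other than climbers will have access only to floors $0$ and $h$.

Let $Q$ be a proof for $v$. The \emph{correct} value is $Q(u)$ at a site $(j,u)$, and $Q\circ\varphi_\omega$ at a site $(j,\omega)$. In a given state, the tower is \emph{seeded with $(v,Q)$} if two conditions hold:
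\begin{itemize}
\item each control wire has value $1$ exactly when its label is allowed for $(v,\omega)$, where $\omega$ is the view of its climber;
\item at each site of floor $0$, exactly $T$ non-climbers use the correct value and none uses another value. We count them as the writers of that site.
\end{itemize}

For $t<h$, let $\Lambda_t$ be the set of pairs $(u,c)$ such that the value $c$ is open at some site $(j,u)$ of floor $t$. In a seeded tower, a site of such a floor has $(2\kappa+1)T$ users, and so at most $4\kappa+2$ open values. Hence $\Lambda_t$ is a table. Likewise, at most $L$ labels are open at the $\kappa$ sites of any one view.

\begin{lemma}\label{lem:tower}
Consider an $\alpha$-equilibrium in which a tower is seeded with $(v,Q)$. Suppose that no proof for $v$ other than $Q$ is $\zeta$-popular in any $\Lambda_t$ with $t<h$. Then, at every site of every floor, at least $9T/10$ writers use the correct value.
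\end{lemma}
\begin{proof}
The statement holds on floor $0$. Assume it for floor $t-1$ and consider the climbers of floor $t$. Call a climber with view $\omega$ \emph{wrong} if her label is not $Q\circ\varphi_\omega$. Bad views are defined with respect to $\Lambda_{t-1}$.

\medskip
\noindent\emph{Step 1: a wrong climber needs open inputs of both kinds.}
If she switched to $Q\circ\varphi_\omega$, she would pay nothing for the control wire, and nothing for the inputs by the induction hypothesis. So her current cost is at most $\alpha g^t<(\kappa-1)g^{t-1}$. It follows that her label is allowed and that at most $\kappa-2$ of her inputs are not open. In particular, she has an open input at a view site and at least two open inputs at point sites.

\medskip
\noindent\emph{Step 2: a view that is not bad has few wrong climbers.}
Fix such a view $\omega$, a track $o$, an index $j\in[\kappa]$ and the parameter $p_j$. Consider the group of climbers obtained by varying the other $\kappa-1$ parameters. By Step 1, a wrong member uses an allowed label $f\ne Q\circ\varphi_\omega$ among the at most $L$ labels that are open for $\omega$. Also, $(\varphi_\omega(p_{j'}),f(p_{j'}))\in\Lambda_{t-1}$ for some $j'\ne j$. For fixed $f$ and $j'$, this holds for at most an $\eta$ fraction of the group. So the fraction of wrong climbers in the group is at most
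\begin{equation}\label{eq:group}
\kappa L\eta=\frac1{20\kappa}.
\end{equation}

\noindent\emph{Step 3: no view is bad.}
Let $\pi$ be the fraction of bad views, so $\pi\le\delta$ by Lemma \ref{lem:sound}. Let $X$ be the set of points $u$ such that $(u,c)\in\Lambda_{t-1}$ for some $c\ne Q(u)$, and let $\xi$ be its density.

Take $u\in X$ and a site $(j,u)$ of floor $t-1$ with an open incorrect value. This value has at least $T/2$ users. At most $T/10$ of them are writers, by the induction hypothesis. The $2\kappa T$ readers of the site split into groups as in Step 2. So, by \eqref{eq:group}, at most $T/10$ of the users are readers whose view is not bad. Hence at least $3T/10$ readers have a bad view, which gives
\[
\Pr_{\omega,p}\big[\omega\text{ is bad}\ \big|\ \varphi_\omega(p)=u\big]\ge\frac{3}{20\kappa}>\frac1{7\kappa}.
\]
Since $\varphi_\omega(p)$ is uniform, averaging over $u$ yields $\xi\le7\kappa\pi$.

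Conversely, the label that makes a view bad agrees with $Q\circ\varphi_\omega$ on at most a $de/(q-1)\le\eta/2$ fraction of $P$. So a bad view has $\varphi_\omega(p)\in X$ for at least an $\eta/2$ fraction of $P$. By \eqref{eq:pair},
\[
\frac{\pi\eta^2}{4}\le\xi^2+\frac\xi q\le\pi\Big(49\kappa^2\delta+\frac{7\kappa}{q}\Big).
\]
By \eqref{eq:const} and the choice of $q$, each term in the parentheses is less than $\eta^2/8$. Therefore $\pi=0$.

\medskip
Finally, the writers of any site of floor $t$ split into groups as in Step 2. As no view is bad, at most a $1/(20\kappa)\le1/10$ fraction of them are wrong. All the others use the correct value.
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem \ref{thm:dec}]
We use $J$ towers, of heights $h_1,\dots,h_J$. Two further kinds of players connect them to circuits.

\medskip
\noindent\emph{Seeds.}
Each resource $r$ of floor $0$ has $T$ \emph{seeds}. Each seed has her own input wire, of weight more than $\alpha$. She uses either resource $0$ of the wire alone, or resource $1$ of the wire together with $r$. The latency of $r$ is at most $1$. So, in an $\alpha$-equilibrium, she uses $r$ exactly when her wire has value $1$.

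\medskip
\noindent\emph{Probes.}
Tower $i$ has one \emph{probe} for each of the $\nu$ points $u$ of Lemma \ref{lem:pcp}(i). A probe is the source of a wire and has two strategies. The first consists of resource $1$ of the wire and of the value $1$ at the site $(1,u)$ of floor $h_i$. The second consists of resource $0$ of the wire and of a private resource of constant latency $\rho_i$. We require that the wire be lighter than $\rho_i/\alpha$ and that $g^{h_i}>2\alpha\rho_i$.

Suppose that the conclusion of Lemma \ref{lem:tower} holds for tower $i$ and a proof $Q_y$. If $Q_y(u)=1$, the first strategy costs less than $\rho_i/\alpha$ and the second costs at least $\rho_i$. If $Q_y(u)=0$, the value $1$ has at most $T/10+1<T/2$ users. Then the first strategy costs more than $2\alpha\rho_i$ and the second costs at most $2\rho_i$. So the wires of the probes spell $y$.

\medskip
\noindent\emph{Circuits.}
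Let $y^i$ be the string spelled by the probes of tower $i$. For $i=1,\dots,J$, gates compute the number $v_i$ and the bit $b_i$ given by
\[
v_i=b_1\cdots b_{i-1}\,1\,0^{J-i},\qquad b_i=1\iff y^i\text{ is a witness for }v_i .
\]
They set each control wire of tower $i$ to $1$ exactly when its label is allowed for $v_i$ and the view of its climber.

A final circuit computes a string $x$, equal to $y^i$ for the last $i$ with $b_i=1$, and to $0^\nu$ if there is no such $i$. Thus $x$ is active and $V(x)=b$, where $b=b_1\cdots b_J$. If $x$ is an end, the circuit sets all seed wires to $0$. Otherwise $y=S(x)$ is a witness for $b+1$. In that case $b$ contains a zero, and $b+1=v_{i^*}$ for the last index $i^*$ with $b_{i^*}=0$. The circuit computes $Q_y$. It sets a seed wire to $1$ exactly when the seed's resource belongs to tower $i^*$ and has the correct value for $Q_y$.

\medskip
\noindent\emph{Weights and heights.}
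Let $Z$ be a quasi-polynomial bound on the size of one floor and of all these circuits, leaving out the copy trees that distribute the control bits to the floors. This bound does not depend on the heights.

We choose the weights backwards, starting from the seed wires, and treat the towers in the order $i=J,\dots,1$. The control wires of tower $i$ depend only on the probes of earlier towers. So, when we reach tower $i$, we can give weights to all wires that depend on its probes. Next we choose $\rho_i$ and the least admissible $h_i$. Then we build the copy trees of tower $i$, of depth $O(\log h_i)$, and give weights to its control wires.

Each level of gates multiplies the weights by a constant. So, if $H\ge2$ bounds the heights of the later towers, then $h_i\le H+O(Z+\log H)$. All heights, and the bit lengths of all latencies, are therefore quasi-polynomial, and the game can be built in quasi-polynomial time. Its latencies are non-increasing. Its size is at most $k$, since players other than climbers use at most four resources.

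\medskip
\noindent\emph{Correctness.}
Take an $\alpha$-equilibrium and read $x$. If $x$ is an end, we are done. Otherwise, tower $i^*$ is seeded with $(v_{i^*},Q_y)$. If Lemma \ref{lem:tower} applied to it, its probes would spell $y$. This would give $b_{i^*}=1$, contrary to the choice of $i^*$.

So some proof $Q'\ne Q_y$ for $v_{i^*}$ is $\zeta$-popular in a table $\Lambda_t$ of this tower. Each table is covered by the graphs of $L$ functions, and $Q'$ agrees with one of these functions on at least a $\zeta/L\ge2\sqrt{d/q}$ fraction of the points. We can therefore find such a $Q'$ in quasi-polynomial time, by applying Fact \ref{fact:list} on every floor and testing the listed polynomials. By Lemma \ref{lem:pcp}(i), $Q'$ yields a witness $y'\ne y$ for $v_{i^*}$. The pair $y,y'$ solves \uline.
\end{proof}

\section{Conclusion}

The direction of monotonicity decides whether small strategies help in approximating equilibria. With non-decreasing latencies, two resources per strategy already make every factor PLS-hard to reach. With non-increasing latencies, the best factor attainable in polynomial time for a fixed size $k\ge8$ lies between $\lfloor k/2\rfloor-2$ and $k$, unless every problem of UEOPL has a quasi-polynomial time algorithm.

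Several questions about non-increasing latencies remain. One is to close the gap of a factor two. Another concerns sizes up to seven, for which we prove no lower bound; in particular, we do not settle the question of \cite{BFGTV24} on exact equilibria of non-increasing games of size two. Finally, it would be interesting to know whether Theorem \ref{thm:dec} holds for polynomial time reductions, or for PLS in place of UEOPL. Our towers may stall when several witnesses for the same value are present, so the second extension seems to need a new idea.

\appendix
\section{Appendix}

\subsection{Missing proofs of Section \ref{sec:dec}}

\subsubsection{Proof of Lemma \ref{lem:pcp}}

\begin{proof}
We combine the arithmetization of \cite{BFL91} with the linearization operators of \cite{Sh92}.

Given $v$, build a 3-CNF formula $\psi_v$ whose satisfying assignments are in bijection with the witnesses for $v$. Its first $\nu$ variables hold the witness. The others hold the gate values of a circuit that checks the witness, or are forced to be $0$. Index the variables by $\{0,1\}^\sigma$, where $\sigma=O(\log|I|)$ does not depend on $v$.

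Put $\mu=3\sigma+4$ and $d=3\mu$. Write a point of $\F^\mu$ as $(\tau,z)$, where $z=(z^1,z^2,z^3,\beta_1,\beta_2,\beta_3)$ and $z^j\in\F^\sigma$. A Boolean $z$ names the clause ``variable $z^j$ equals $\beta_j$ for some $j\in[3]$''. For every variable $w$, add the tautology $(w,w,w,0,1,1)$ to $\psi_v$. Let $C_v(z)$ be the multilinear extension of the indicator of the clauses of $\psi_v$.

For a function $Q$, write $Q_i=Q(i,\cdot)$ for $0\le i\le\mu$, and $A(w)=Q_\mu(w,0,\dots,0)$ for $w\in\F^\sigma$. For the $i$-th coordinate $z_i$ of $z$, define
\[
\Pi_iF=(1-z_i)\,F|_{z_i=0}+z_i\,F|_{z_i=1}.
\]
Let $E_0,\dots,E_\mu$ be the Lagrange basis polynomials for the nodes $0,\dots,\mu$. On $u=(\tau,z)$, the test checks the following equations:
\begin{align}
Q(\tau,z)&=\textstyle\sum_{i=0}^{\mu}E_i(\tau)\,Q_i(z),\label{id1}\\
Q_\mu(z)&=A(z^1),\qquad Q_\mu(z)=(\Pi_iQ_\mu)(z)\ \text{ for }i\in[\sigma],\label{id2}\\
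Q_0(z)&=C_v(z)\textstyle\prod_{j=1}^3\big(A(z^j)-\beta_j\big),\label{id3}\\
Q_i(z)&=(\Pi_iQ_{i-1})(z)\ \text{ for }i\in[\mu-1],\label{id4}\\
Q_{\mu-1}(z)&=0.\label{id5}
\end{align}
This takes $O(\mu)$ queries, at points that depend only on $u$. If $Q$ has degree at most $d$, each equation has degree $O(\mu)$ in $u$. So either it is a polynomial identity, or it holds for an $O(\mu/q)$ fraction of the points. This proves (ii). It also shows that the proofs are the polynomials of degree at most $d$ that satisfy \eqref{id1}--\eqref{id5} identically.

Identities \eqref{id2} say that $Q_\mu$ is a multilinear polynomial $A$ in $z^1$. Given such an $A$, identities \eqref{id3}, \eqref{id4} and \eqref{id1} determine a unique $Q$. Its degree is at most $3\mu$, because $Q_0$ has degree at most $2\mu$ and the operators $\Pi_i$ do not increase degrees.

By \eqref{id4}, $Q_{\mu-1}$ is the multilinear polynomial that agrees with $Q_0$ on Boolean points. So \eqref{id5} holds exactly when $Q_0$ vanishes on all Boolean points. By \eqref{id3} and the added tautologies, this means that $A$ takes Boolean values on $\{0,1\}^\sigma$ and that these values satisfy $\psi_v$. A multilinear polynomial is determined by its values on $\{0,1\}^\sigma$, so we obtain the bijection in (i). The bits of the witness are values of $A$ at fixed points, and the table of $Q$ can be computed in quasi-polynomial time.
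\end{proof}

\subsubsection{Proof of Lemma \ref{lem:sound}}

\begin{proof}
Let $\beta=\delta\eta/(4L)$, let $\beta'$ be given by Fact \ref{fact:ldt}, and put $\zeta=\beta'/2$. Let $\mathcal{P}$ be the set of polynomials of degree at most $d$ that are $\zeta$-popular in $\Lambda$. Then $|\mathcal{P}|<K$, where $K=\lceil2L/\zeta\rceil$. Indeed, by inclusion--exclusion, the graphs of $K$ such polynomials would cover at least $(K\zeta-K^2d/q)\,q^\mu>Lq^\mu$ elements of $\Lambda$.

Let $\Lambda'$ be obtained from $\Lambda$ by removing the graphs of the members of $\mathcal{P}$. Cover $\Lambda'$ by the graphs of $L$ functions $G_1,\dots,G_L$, where each $G_l(u)$ is either a value listed for $u$ in $\Lambda'$ or the $(d+1)$-th power of the first coordinate of $u$. A polynomial of degree at most $d$ agrees with $G_l$ on at most a $\zeta+(d+1)/q<\beta'$ fraction of the points. So, for each $G_l$, the expectation in Fact \ref{fact:ldt} is less than $\beta$.

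Fix $a_0$ and $a_2\ne0$. For a random view, the map $a_1\mapsto\varphi_\omega(a_0,a_1,a_2)$ is a line whose base point and direction are uniform and independent. Every label has degree at most $d$ along this line. Averaging over $a_0$ and $a_2$ and summing over $l$, we get
\[
\mathbb{E}_\omega\Big[\max_f\ \Pr_{p\in P}\big[(\varphi_\omega(p),f(p))\in\Lambda'\big]\Big]\le L\beta ,
\]
where $f$ ranges over all labels. By Markov's inequality, the maximum is at least $\eta/2$ for at most a $2L\beta/\eta=\delta/2$ fraction of the views.

Consider any other bad view $\omega=(u_0,u_1,u_2)$, and a label $f$ that makes it bad. For more than an $\eta/2$ fraction of $P$, the pair $(\varphi_\omega(p),f(p))$ lies on the graph of a member of $\mathcal{P}$. So, for some $Q'\in\mathcal{P}$, the labels $f$ and $Q'\circ\varphi_\omega$ agree on more than an $\eta/(2K)>de/(q-1)$ fraction of $P$. Hence they are equal.

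Since $f\ne Q\circ\varphi_\omega$, we have $Q'\ne Q$, and so $Q'$ is not a proof for $v$ by hypothesis. Since $f$ is allowed, the test accepts $Q'$ on $u_0$. By Lemma \ref{lem:pcp}(ii) and a union bound over $\mathcal{P}$, this happens for an $O(K\mu/q)$ fraction of the views, which is at most $\delta/2$. Altogether, at most a $\delta$ fraction of the views are bad.
\end{proof}

\end{document}
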